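\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\ttau}{\widetilde{\tau}}
\newcommand{\QED}{\hfill $\Box$\medskip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\bf\large An Elementary Proof of the H\"usler--Reiss Limit Laws\\
for Dependent Stationary Gaussian Arrays}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip .8cm
\noindent{\bf Abstract:} Hashorva and Weng (2013) found the limit law of the componentwise maxima of a bivariate stationary Gaussian triangular array which satisfies the H\"usler--Reiss condition and whose correlations at non-zero lags stay away from $\pm1$. The limit is a H\"usler--Reiss distribution under a Berman condition, and a Gaussian mixture of such distributions when the correlations at large lags $k$ behave like multiples of $1/\ln k$. We prove both results by one short argument. Once the sample means are subtracted, Gaussian regression and a union bound show that the distribution function of the maxima nearly solves a linear differential equation of first order. Neither the normal comparison inequality nor the limit theorem for independent observations is used. Under the same assumptions, the proof identifies the mixing variables as limits of the rescaled sample means.

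\section{Introduction and Main Result}

The bivariate H\"usler--Reiss distribution with parameter $\lambda\in(0,\infty)$ is
\begin{equation}\label{HR}
H_{\lambda}(x,y)=\exp\left(-\Phi\Bigl(\lambda+\frac{y-x}{2\lambda}\Bigr)e^{-x}
-\Phi\Bigl(\lambda+\frac{x-y}{2\lambda}\Bigr)e^{-y}\right),\quad x,y\in\R,
\end{equation}
where $\Phi$ is the $N(0,1)$ distribution function. Its margins equal the Gumbel law $\Lambda(x)=\exp(-e^{-x})$, and its boundary cases are $H_0(x,y)=\min(\Lambda(x),\Lambda(y))$ and $H_\infty(x,y)=\Lambda(x)\Lambda(y)$. H\"usler and Reiss (1989) obtained $H_\lambda$ as the limit law of the maxima of $n$ independent standard Gaussian pairs whose correlation $\rho_0(n)$ satisfies
\begin{equation}\label{HRC}
\lim_{n\to\infty}(1-\rho_0(n))\ln n=\lambda^2\in[0,\infty].
\end{equation}
For a univariate stationary Gaussian sequence with correlations $r(k)$, Berman (1964) showed that the Gumbel limit persists if $r(k)\ln k\to0$, and Mittal and Ylvisaker (1975) found a mixture of Gumbel laws if $r(k)\ln k$ has a finite positive limit. Hashorva and Weng (2013) combined these two lines of work. Our purpose is to give a simpler proof of their two main theorems.

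Let $\{(X_{n,k}^{(1)},X_{n,k}^{(2)}),\,1\le k\le n,\,n\ge1\}$ be a triangular array with jointly Gaussian rows, zero means, unit variances and
$$
\Cov\bigl(X_{n,k}^{(1)},X_{n,k}^{(2)}\bigr)=\rho_0(n),\qquad
\Cov\bigl(X_{n,k}^{(i)},X_{n,l}^{(j)}\bigr)=\rho_{ij}(|k-l|,n),\quad k\ne l,\ \ i,j\in\{1,2\}.
$$
In particular $\rho_{12}=\rho_{21}$. Write $M_n^{(i)}=\max_{1\le k\le n}X_{n,k}^{(i)}$ and $u_n(x)=a_nx+b_n$, where
$$
a_n=\frac1{\sqrt{2\ln n}},\qquad b_n=\sqrt{2\ln n}-\frac{\ln(4\pi\ln n)}{2\sqrt{2\ln n}}.
$$
Weak dependence is expressed by the following form of Berman's condition.

\medskip\noindent
{\bf Assumption A1}: We have $\sigma:=\sup_{i,j}\sup_{n\ge2,\,1\le k<n}|\rho_{ij}(k,n)|<1$, and for some $\alpha\in(0,\frac{1-\sigma}{1+\sigma})$
$$
\lim_{n\to\infty}\ \max_{[n^\alpha]\le k<n}|\rho_{ij}(k,n)|\ln n=0,\qquad i,j\in\{1,2\}.
$$

\begin{theo}[Hashorva and Weng (2013)]\label{weak}
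If \eqref{HRC} and Assumption A1 hold, then
$$
\lim_{n\to\infty}\sup_{x,y\in\R}\Bigl|\PP\bigl(M_n^{(1)}\le u_n(x),M_n^{(2)}\le u_n(y)\bigr)-H_\lambda(x,y)\Bigr|=0 .
$$
\end{theo}

For strongly dependent arrays the next assumption takes the place of A1.

\medskip\noindent
{\bf Assumption A2}: For all $i,j\in\{1,2\}$ we have $\delta_{ij}:=\sup_{n\ge2,\,1\le k<n}|\rho_{ij}(k,n)|<1$, and for some $\tau_{ij}\in(0,\infty)$ and $\alpha_{ij}\in(0,\frac{1-\delta_{ij}}{1+\delta_{ij}})$
$$
\lim_{n\to\infty}\ \max_{[n^{\alpha_{ij}}]\le k<n}|\rho_{ij}(k,n)\ln k-\tau_{ij}|=0 .
$$
Given constants $\tau_{ij}$, put $\ttau=\tau_{12}-\frac12(\tau_{11}+\tau_{22})$ and $\tl=\sqrt{\lambda^2+\ttau}$.

\begin{theo}[Hashorva and Weng (2013)]\label{strong}
If \eqref{HRC} and Assumption A2 hold, then $\tau_{12}\le\sqrt{\tau_{11}\tau_{22}}$, $\lambda^2\ge-\ttau$, and uniformly in $x,y\in\R$
$$
\lim_{n\to\infty}\PP\bigl(M_n^{(1)}\le u_n(x),M_n^{(2)}\le u_n(y)\bigr)
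=\E\Bigl\{H_{\tl}\bigl(x+\tau_{11}-\sqrt{2\tau_{11}}Z,\ y+\tau_{22}-\sqrt{2\tau_{22}}W\bigr)\Bigr\},
$$
where $Z,W$ are jointly Gaussian $N(0,1)$ variables with correlation $\tau_{12}/\sqrt{\tau_{11}\tau_{22}}$.
\end{theo}

The two inequalities in Theorem \ref{strong} are hypotheses in the original statement; here they come out of the proof.

In Section 2 we describe the method, relate it to earlier work, and state the slightly more general result that it yields. Section 3 contains the proofs.

\section{Discussion and Extensions}

The proof of Hashorva and Weng (2013) rests on two outside results, the theorem of H\"usler and Reiss and the normal comparison inequality (see Li and Shao (2002)). The error term of that inequality is estimated twice, once under A1 and once under A2, following Lemmas 4.3.2 and 6.4.1 of Leadbetter et al.\ (1983). Under A2 one must also construct an equicorrelated array and compute its limit law. The extension by Hashorva et al.\ (2014) to arrays whose extremes cluster uses the comparison inequality as well, together with a blocking argument. More recently, Molchanov and Schmutz (2026) gave a short derivation of \eqref{HR} for independent pairs, and Li and Muirhead (2026) gave a new proof of the Gaussian limit in the univariate regime $r(k)\ln k\to\infty$. Neither of these two results covers the theorems above.

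We do not compare the array with another one. Consider first a single component under A1, and let $F(t)$ be the probability that no observation exceeds $u_n(t)$. The derivative of $F$ is a sum over the $n$ possible positions of the maximum. Each term is a density, close to $e^{-t}/n$, times the conditional probability that no observation exceeds $u_n(t)$ given that a specified one equals $u_n(t)$. This conditioning hardly moves the distant observations, and it leaves the nearby ones well below the level. Hence $F'(t)\approx e^{-t}F(t)$, the equation of the Gumbel law. With two components, the conditioning does affect the other member of the same pair, and this produces the factors $\Phi(\cdot)$ in \eqref{HR}. Under A2 it shifts most distant observations of a component by nearly the same amount. Subtracting the sample mean cancels that shift, so one argument serves both cases. It needs only the following consequence of either A1 or A2.

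\medskip\noindent
{\bf Assumption A3}: There are constants $C>0$, $\tau_{ij}\in\R$, $\delta_{ij}\in[0,1)$ and $\alpha_{ij}\in(0,\frac{1-\delta_{ij}}{1+\delta_{ij}})$ such that, for $i,j\in\{1,2\}$ and all large $n$,
\begin{equation}\label{A3a}
|\rho_{ij}(k,n)|\le\delta_{ij}\quad(1\le k<n),\qquad
|\rho_{ij}(k,n)|\ln n\le C\quad(n^{\alpha_{ij}}<k<n),
\end{equation}
and moreover
\begin{equation}\label{A3b}
\lim_{n\to\infty}\frac1n\sum_{k=1}^{n-1}|\rho_{ij}(k,n)\ln n-\tau_{ij}|=0 .
\end{equation}
Define the rescaled sample means and the centred maxima by
$$
S_n^{(i)}=\frac1{na_n}\sum_{k=1}^nX_{n,k}^{(i)},\qquad
G_n^{(i)}=\frac{M_n^{(i)}-b_n}{a_n}-S_n^{(i)}+\tau_{ii},\qquad i=1,2.
$$

\begin{theo}\label{joint}
If \eqref{HRC} and Assumption A3 hold, then the matrix $(\tau_{ij})$ is positive semidefinite, $\lambda^2\ge-\ttau$, and
$$
\bigl(G_n^{(1)},G_n^{(2)},S_n^{(1)},S_n^{(2)}\bigr)\stackrel{d}{\longrightarrow}(G_1,G_2,N_1,N_2),\qquad n\to\infty .
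$$
Here $(G_1,G_2)$ has distribution function $H_{\tl}$ and is independent of $N=(N_1,N_2)$, a centred Gaussian vector with covariance matrix $(2\tau_{ij})$.
\end{theo}

Several ingredients of the proof are known. Centring at the sample mean, under an averaged condition like \eqref{A3b}, is an idea of McCormick (1980). For joint limits of sums and maxima of Gaussian sequences see Ho and McCormick (1999), McCormick and Qi (2000) and James et al.\ (2007). Coupling a sample with a version conditioned on one extreme value is the principle of the Stein--Chen method, which Holst and Janson (1990) applied to Gaussian exceedances. Conditional Gaussian computations like those in Steps 1 and 3 of Lemma \ref{cond} appear in H\"usler and Reiss (1989), Hsing et al.\ (1996) and Hashorva et al.\ (2014). The formula for the density of a Gaussian maximum is classical, see e.g.\ Chernozhukov et al.\ (2015), and extreme value laws are identified through the ratio $F'/F$ in Stein's method, see e.g.\ Mansanarez et al.\ (2025). Our contribution is to combine these ideas into a differential equation for the dependent array itself. The further results of Hashorva and Weng (2013), on minima and on almost sure convergence, are not treated here.

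\section{Further Results and Proofs}

Until the end of the proof of Theorem \ref{joint} we assume \eqref{HRC} and A3, and $n$ is large. Fix $x_1,x_2\in\R$ with
\begin{equation}\label{generic}
x_1-x_2\notin\{0,\ \tau_{11}-\tau_{22}\}.
\end{equation}
We drop $n$ from the notation and write $L=2\ln n$, $S_i=S_n^{(i)}$ and $S=(S_1,S_2)$. The $2n$ variables of a row are indexed by $p=(k,i)$ and $q=(l,j)$, and $r_{pq}$ is the correlation of $X_p=X_{n,k}^{(i)}$ and $X_q$. The partner of $p$ is $p^*=(k,i^*)$, where $i^*=3-i$. Set
$$
\xi_p=\sqrt L\,(X_p-b_n)-S_i+\tau_{ii}-x_i,\qquad c_{pq}=\Cov(\xi_p,\xi_q),\qquad T=\max_p\xi_p ,
$$
so that $\{T\le0\}=\{G_n^{(1)}\le x_1,G_n^{(2)}\le x_2\}$ and
\begin{equation}\label{mean}
\E\xi_p=-L+\tfrac12\ln(2\pi L)+\tau_{ii}-x_i .
\end{equation}
All asymptotic statements refer to $n\to\infty$ and are uniform in $p,q$ and in $t$ from any compact set.

\begin{lem}\label{moments}
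We have $\Cov(S_i,S_j)\to2\tau_{ij}$ and
\begin{equation}\label{cov}
\Cov(\xi_p,S_j)\to0,\qquad c_{pq}=Lr_{pq}-2\tau_{ij}+o(1),\qquad \frac1n\sum_q|c_{pq}|\to0 .
\end{equation}
Further, $\Var(\xi_{p^*}-\xi_p)\to4(\lambda^2+\ttau)$, so that $\tl\in[0,\infty]$ is well defined. If $f_p$ denotes the density of $\xi_p$, then
\begin{equation}\label{dens}
nf_p(t)\to e^{-x_i-t},\qquad n\PP(\xi_p>t)\le e^{-x_i-t}+o(1).
\end{equation}
\end{lem}

\noindent{\bf Proof.}
By \eqref{A3b}, $n^{-1}\sum_q|Lr_{pq}-2\tau_{ij}|\to0$; the two terms with $l=k$ contribute only $O(L/n)$. Averaging $Lr_{pq}$ over $l$ gives $\Cov(\sqrt LX_p,S_j)\to2\tau_{ij}$, and averaging again over $k$ gives $\Cov(S_i,S_j)\to2\tau_{ij}$. Now \eqref{cov} follows by bilinearity, and it yields $\Var(\xi_{p^*}-\xi_p)=2L(1-\rho_0(n))+4\ttau+o(1)$.

Let $v=c_{pp}=L-2\tau_{ii}+o(1)$ and write $t-\E\xi_p=v+w$. By \eqref{mean}, $w=t+x_i+\tau_{ii}-\frac12\ln(2\pi L)+o(1)$. Hence
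$$
-\ln f_p(t)=\frac12\ln(2\pi v)+\frac v2+w+\frac{w^2}{2v}=\ln n+t+x_i+o(1).
$$
Finally, the bound $1-\Phi(z)\le\Phi'(z)/z$ for $z>0$ gives $\PP(\xi_p>t)\le f_p(t)\,v/(v+w)$. \QED

Fix a Lipschitz function $g:\R^2\to[-1,1]$ and define
$$
F(t)=\E\{g(S)\I(T\le t)\},\qquad
\pi_i=\Phi\Bigl(\tl+\frac{x_{i^*}-x_i}{2\tl}\Bigr),
$$
where $\pi_i$ means $\I(x_i<x_{i^*})$ if $\tl=0$, and $1$ if $\tl=\infty$.

\begin{lem}\label{cond}
For $p=(k,i)$ we have $\E\{g(S)\I(T\le t)\mid\xi_p=t\}=\pi_iF(t)+o(1)$.
\end{lem}

\noindent{\bf Proof.}
By Gaussian regression, the joint law of the variables $\xi_q,S_j$ given $\xi_p=t$ is obtained on replacing each of them, say $A$, by
\begin{equation}\label{reg}
\widehat A=A+\Cov(A,\xi_p)\,U_0,\qquad U_0=(t-\xi_p)/c_{pp}.
\end{equation}
Note that $\widehat\xi_p=t$, $\E U_0\to1$ and $\Var U_0\to0$. Let $\beta=\max_{i,j}\alpha_{ij}<1$. Call $q=(l,j)$ \emph{near} if $0<|l-k|\le n^\beta$ and \emph{far} if $|l-k|>n^\beta$. The only other indices are $p$ and $p^*$.

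\smallskip\noindent\emph{Step 1: near indices.}
For near $q$ and $r=r_{pq}$, the Gaussian variable $\widehat\xi_q$ has mean $-L(1-r)+o(L)$ and variance $L(1-r^2)+o(L)$, and $|r|$ is bounded away from $1$. Since $1-\Phi(z)\le e^{-z^2/2}$ for $z\ge0$, we get $\PP(\widehat\xi_q>t)\le n^{-\frac{1-r}{1+r}+o(1)}$. By \eqref{A3a} we have $r\le\delta_{ij}$, and $r=o(1)$ when $|l-k|>n^{\alpha_{ij}}$. Together with \eqref{dens} this gives
\begin{equation}\label{near}
\sum_{q\ \mathrm{near}}\Bigl(\PP(\widehat\xi_q>t)+\PP(\xi_q>t)\Bigr)
\le\sum_{j=1}^2n^{\alpha_{ij}-\frac{1-\delta_{ij}}{1+\delta_{ij}}+o(1)}+n^{\beta-1+o(1)}\to0 .
\end{equation}

\smallskip\noindent\emph{Step 2: far indices.}
Put $\Psi=g(S)\I(\xi_q\le t\text{ for all far }q)$. Let $Y$ be a linear combination of $\xi_p$ and $\xi_{p^*}$ with bounded coefficients, plus any constant. Let $U$ be any random variable with $\E U^2=O(1)$; no independence is required. Denote by $\Psi_{Y,U}$ the result of replacing each variable $A\in\{\xi_q,S_j\}$ in $\Psi$ by $A+\Cov(A,Y)U$. We claim that
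\begin{equation}\label{far}
\E|\Psi_{Y,U}-\Psi|\to0 .
\end{equation}
Indeed, by \eqref{A3a} and \eqref{cov}, the numbers $h_q=|\Cov(\xi_q,Y)|$ with $q$ far are bounded and have sum $o(n)$, while $\Cov(S_j,Y)\to0$. Fix $K>0$. On the event $\{|U|\le K\}$ the factor $g(S)$ changes by $o(1)$, and the indicator can change only if $|\xi_q-t|\le Kh_q$ for some far $q$. By \eqref{dens} the latter has probability at most $\sum_{q\ \mathrm{far}}2Kh_q\,O(1/n)=o(1)$. The event $\{|U|>K\}$ contributes at most $2\E U^2/K^2$. Letting $K\to\infty$ proves \eqref{far}.

\smallskip\noindent\emph{Step 3: the partner.}
Let $D=\xi_{p^*}-\xi_p$, so that $d:=\Var D\to4\tl^2$. By \eqref{mean} and \eqref{cov},
$$
\E D=\tau_{i^*i^*}-\tau_{ii}+x_i-x_{i^*},\qquad
\Cov(D,\xi_p)=\frac{c_{p^*p^*}-c_{pp}-d}{2}=\tau_{ii}-\tau_{i^*i^*}-\frac d2+o(1).
$$
The Gaussian variable $R:=\widehat\xi_{p^*}-t=D+\Cov(D,\xi_p)U_0$ therefore has
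$$
\E R=x_i-x_{i^*}-(1+o(1))\frac d2+o(1),\qquad \Var R=d-\frac{\Cov(D,\xi_p)^2}{c_{pp}} .
$$
If $\tl<\infty$, these tend to $x_i-x_{i^*}-2\tl^2$ and $4\tl^2$. If $\tl=\infty$, then $\E R\sim-d/2\to-\infty$ and $\Var R\le d$. Since $x_1\ne x_2$, in every case $\PP(R\le0)\to\pi_i$. We deduce that
\begin{equation}\label{partner}
\E\{\Psi\,\I(R\le0)\}=\pi_i\,\E\Psi+o(1).
\end{equation}
For $\tl\in\{0,\infty\}$ this is immediate, because $\pi_i\in\{0,1\}$ and $|\Psi|\le1$. Otherwise \eqref{far} applies with $Y=R=\xi_{p^*}-(c_{pp^*}/c_{pp})\xi_p+\text{const}$ and $U=(\E R-R)/\Var R$. The variables $A+\Cov(A,R)U$ are jointly Gaussian with $R$ and uncorrelated with it. Thus $\Psi_{R,U}$ is independent of $R$, and \eqref{partner} follows.

\smallskip
By \eqref{reg} and \eqref{near}, the conditional expectation in the lemma equals $\E\{\Psi_{\xi_p,U_0}\I(R\le0)\}+o(1)$. By \eqref{far} and \eqref{partner} this is $\pi_i\E\Psi+o(1)$, and $\E\Psi=F(t)+o(1)$ by \eqref{near} again. \QED

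\noindent{\bf Proof of Theorem \ref{joint}.}
Lemma \ref{moments} shows that $(\tau_{ij})$ is positive semidefinite, that $\lambda^2\ge-\ttau$, and that $S\stackrel{d}{\to}N$.

The $\xi_p$ are almost surely distinct, since $\Var(\xi_p-\xi_q)=2L(1-r_{pq})+O(1)>0$ for $k\ne l$, and $\E\xi_p\ne\E\xi_{p^*}$ by \eqref{generic}. Splitting according to the index at which $T$ is attained, we get for $s>0$
$$
F(s)-F(0)=\int_0^s\sum_pf_p(t)\,\E\{g(S)\I(T\le t)\mid\xi_p=t\}\,dt .
$$
Let $V=\pi_1e^{-x_1}+\pi_2e^{-x_2}=-\ln H_{\tl}(x_1,x_2)$. By \eqref{dens} and Lemma \ref{cond}, the absolutely continuous function $F$ satisfies
$$
F'(t)=Ve^{-t}F(t)+o(1)
$$
uniformly for almost all $t\in[0,s]$. Hence $F(t)\exp(Ve^{-t})$ has derivative $o(1)$, and
$$
F(0)\,e^{V}=F(s)\exp(Ve^{-s})+o(1).
$$
Moreover $|F(s)-\E g(S)|\le\PP(T>s)\le(e^{-x_1}+e^{-x_2})e^{-s}+o(1)$ by \eqref{dens}. Letting first $n\to\infty$ and then $s\to\infty$ gives $F(0)\to e^{-V}\E g(N)$, that is,
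$$
\E\bigl\{g(S)\I\bigl(G_n^{(1)}\le x_1,G_n^{(2)}\le x_2\bigr)\bigr\}\to H_{\tl}(x_1,x_2)\,\E g(N).
$$
This holds for every bounded Lipschitz $g$ and all $(x_1,x_2)$ satisfying \eqref{generic}. The joint distribution functions therefore converge to that of $(G_1,G_2,N_1,N_2)$ on a dense subset of $\R^4$, which proves the theorem. \QED

\noindent{\bf Proof of Theorem \ref{weak}.}
Assumption A1 implies A3 with $\tau_{ij}=0$, $\delta_{ij}=\sigma$ and $\alpha_{ij}=\alpha$, because the lags $k\le n^\alpha$ contribute $O(n^{\alpha-1}\ln n)$ to the average in \eqref{A3b}. Thus $N=0$ and $\tl=\lambda$ in Theorem \ref{joint}, and the vector of normalised maxima $(M_n^{(i)}-b_n)/a_n=G_n^{(i)}+S_n^{(i)}$ converges in distribution to $H_\lambda$. As $H_\lambda$ is continuous, the distribution functions converge uniformly. \QED

\noindent{\bf Proof of Theorem \ref{strong}.}
Assumption A2 implies \eqref{A3a}, since $\ln n/\ln k\le1/\alpha_{ij}$ for $k>n^{\alpha_{ij}}$. The lags $k\le n/\ln n$ then contribute $O(n^{\alpha_{ij}-1}\ln n+1/\ln n)$ to the average in \eqref{A3b}. For the remaining lags $\ln n/\ln k\to1$ uniformly, so their terms tend to $0$ uniformly. Hence A3 holds. Theorem \ref{joint} gives the two inequalities and the joint convergence
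$$
\frac{M_n^{(i)}-b_n}{a_n}=G_n^{(i)}+S_n^{(i)}-\tau_{ii}\stackrel{d}{\longrightarrow}G_i+N_i-\tau_{ii},\qquad i=1,2 .
$$
Writing $N=(\sqrt{2\tau_{11}}Z,\sqrt{2\tau_{22}}W)$ and conditioning on $N$, we see that the limit has the stated distribution function. That function is continuous, so the convergence is uniform. \QED

\begin{thebibliography}{99}\small

\bibitem{Be} Berman, S.M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 502--516.

\bibitem{CCK} Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.

\bibitem{HPW} Hashorva, E., Peng, L. and Weng, Z. (2014). Maxima of a triangular array of multivariate Gaussian sequence. arXiv:1402.5607.

\bibitem{HW} Hashorva, E. and Weng, Z. (2013). Limit laws for extremes of dependent stationary Gaussian arrays. \emph{Statist. Probab. Lett.} 83, 320--330. arXiv:1405.2570.

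\bibitem{HM} Ho, H.-C. and McCormick, W.P. (1999). Asymptotic distribution of sum and maximum for Gaussian processes. \emph{J. Appl. Probab.} 36, 1031--1044.

\bibitem{HJ} Holst, L. and Janson, S. (1990). Poisson approximation using the Stein--Chen method and coupling: number of exceedances of Gaussian random variables. \emph{Ann. Probab.} 18, 713--723.

\bibitem{HHR} Hsing, T., H\"usler, J. and Reiss, R.-D. (1996). The extremes of a triangular array of normal random variables. \emph{Ann. Appl. Probab.} 6, 671--686.

\bibitem{HuR} H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 283--286.

\bibitem{JJQ} James, B., James, K. and Qi, Y. (2007). Limit distribution of the sum and maximum from multivariate Gaussian sequences. \emph{J. Multivariate Anal.} 98, 517--532.

\bibitem{LLR} Leadbetter, M.R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, New York.

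\bibitem{LM} Li, J. and Muirhead, S. (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.

\bibitem{LS} Li, W.V. and Shao, Q.-M. (2002). A normal comparison inequality and its applications. \emph{Probab. Theory Related Fields} 122, 494--508.

\bibitem{MPS} Mansanarez, P., Poly, G. and Swan, Y. (2025). Stein's method for Fr\'echet approximation: a regularly varying functions approach. arXiv:2510.14016.

\bibitem{Mc} McCormick, W.P. (1980). Weak convergence for the maxima of stationary Gaussian processes using random normalization. \emph{Ann. Probab.} 8, 483--497.

\bibitem{MQ} McCormick, W.P. and Qi, Y. (2000). Asymptotic distribution for the sum and maximum of Gaussian processes. \emph{J. Appl. Probab.} 37, 958--971.

\bibitem{MY} Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1--18.

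\bibitem{MS} Molchanov, I. and Schmutz, M. (2026). H\"usler--Reiss meet Black--Scholes. arXiv:2612.44673.

\end{thebibliography}

\end{document}
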